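# Exact Minimax Limits of Spatiotemporal Noise-Contrastive Estimation on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatiotemporal Noise-Contrastive Estimation (stNCE) fits an energy-based model by distinguishing a noisy data point from a perturbed copy. The best choice of perturbation kernel has been left open. We solve a minimax version of this problem. A kernel is scored by its *amplification*: the largest ratio of squared log-density error to excess population loss, for small errors. We allow any kernel computed from $n$ samples, and classification among $K$ candidates.

The data are arbitrary mixtures of Gaussians in $\mathbb R^D$ with covariance $\sigma^2I$ and centres of norm at most $\rho\sqrt D$, with $\rho,\sigma$ fixed and $D\to\infty$. Let $C=\frac D2\log(1+\rho^2/\sigma^2)$. If $\log n$ is below $C$ by a margin linear in $D$, the minimax amplification is asymptotic to $(C-\log n)^2/\kappa$ for $K=2$, with an explicit constant $\kappa\approx0.266$. It is asymptotic to $4(C-\log n)^2/(\log K)^2$ when $K\to\infty$ with $\log K=o(D)$. Both lower bounds persist for exactly normalized models. If $\log n$ exceeds $C$ by a linear margin, the minimax amplification tends to $4$.

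## 1 Introduction

Contrastive methods learn a density without computing its normalizing constant. They compare the energy at different noise levels [2, 3] or at different points [4]. Yu et al. [1] recently combined the two comparisons in stNCE. They argue that moving in space and time together connects all modes through well-sampled regions, a picture that also motivates dual score matching [5]. They give the asymptotic variance for a fixed kernel. They do not optimize it, and instead propose several kernels, including one built from learned scores.

There are three natural ways to improve the method: design a better kernel, train the kernel on more data, or compare more than two points, as in multi-class losses [6, 7]. We determine how much these can achieve in the worst case.

Earlier theory answers different questions. The efficiency of score matching is governed by isoperimetry [8]. Qin and Risteski [9] prove polynomial upper bounds for annealed score matching on Gaussian mixtures with a shared covariance, independent of the number of components. Chehab et al. optimize the NCE noise for a given data distribution [10] and analyze annealing for a single normalizing constant [11]. These works do not give a lower bound over all spatiotemporal kernels.

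The closest ideas come from Markov chains, since conditional NCE corresponds to Barker's algorithm [12]. Caracciolo, Pelissetto and Sokal [13] show that a Metropolis step changes the energy, relative to a measure for which the proposal is reversible, by $O(1)$ in mean square. Our lower bounds use this mechanism, with averaging over the unknown data distribution in place of reversibility. Pozza and Zanella [14] show that $K$ Gaussian random-walk proposals give a spectral gap of order at most $(\log K+\log D)^2/D$ on well-conditioned log-concave targets. We allow arbitrary learned proposals and obtain matching constants.

**Contributions.** We prove a nonasymptotic lower bound on amplification in terms of the information that the kernel's designer lacks (Theorem 2). For Gaussian mixtures with bounded centres, we find the exact leading term of the minimax amplification in the three regimes of the abstract (Theorem 3). One consequence is that training a binary kernel on $e^{o(D)}$ samples does not improve even the leading worst-case constant. An explicit kernel that uses no data attains it.

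## 2 Background

**Stochastic interpolants.** Let $\gamma$ be the standard Gaussian density on $\mathbb R^D$. For independent $x_0\sim\gamma$ and $x_1\sim p_1$, let $p_t$ be the density of $(1-t)x_0+tx_1$. Our main data class is
$$\mathcal P_D=\big\{\mu*\mathcal N(0,\sigma^2I):\ \mu(\|z\|\le\rho\sqrt D)=1\big\}.$$
It places no restriction on the number of modes or their weights. The capacity of the associated Gaussian channel is
$$C=c_*D,\qquad c_*=\tfrac12\log(1+\rho^2/\sigma^2).$$

**Classification among $K$ candidates.** A *$K$-way design* consists of a time prior and a Markov kernel. We draw $t$ from the prior and $x\sim p_t$. The kernel maps $u=(x,t)$ to a tuple $U=(u_1,\dots,u_K)$ and an index $J$ with $u_J=u$. The classifier sees $U$ and predicts $J$.

The *null law* of a design is the law of $(U,J)$ when $x\sim\gamma$ independently of $t$. Conversely, any law of $(U,J)$ under which $u_J$ has this form defines a design. Under the null law, let $\Pi$ be the law of $U$ and let $\alpha_k=\mathbb P(J=k\mid U)$. With $\ell(x,t)=p_t(x)/\gamma(x)$, the true law of $(U,J=k)$ is $\alpha_k\ell(u_k)\,d\Pi$.

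A possibly unnormalized model has error $f(x,t)=\log p_\theta(x|t)-\log p_t(x)$. Its prediction and loss are
$$w^f_k\propto\alpha_k\ell(u_k)e^{f(u_k)},\qquad \mathcal L(f)=-2\,\mathbb E\log w^f_J .$$
For a data point and its perturbation in random order, $\mathcal L$ is exactly the stNCE loss of [1]. Larger $K$ includes ranking NCE [6] and noise-level classification [7].

**Information about an error.** As in [1], the model is exact at $t=0$. Call $f$ *admissible* if it is bounded, continuous and zero at $t=0$. The Fisher information of the classification task in direction $f$ is
$$\mathcal E(f)=\mathbb E\operatorname{Var}\big(f(u_J)\mid U\big)=\int\min_c\sum_k\alpha_k\ell(u_k)\big(f(u_k)-c\big)^2\,d\Pi .\tag{1}$$

## 3 Limitations shared by all kernels

**A measure of kernel quality.** The *amplification* of a design is
$$R=\sup_{f\text{ admissible}}\frac{\big(\mathbb E_{p_1}|f(x,1)|\big)^2}{\mathcal E(f)},\tag{2}$$
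with $0/0=0$. It is an effective resistance between noise and data, analogous to the graph resistance in learning from pairwise comparisons [15]. It has two statistical meanings.

**Proposition 1 (Calibration and efficiency).**

*(a) Let $\omega(y)=\sqrt{2(e^{-y}-1+y)}$, so that $\omega(y)\sim y$ as $y\downarrow0$. Then $R$ is the smallest constant such that every continuous $f$ vanishing at $t=0$ satisfies*
$$\big(\mathbb E_{p_1}\omega(|f(x,1)|)\big)^2\le R\,\big(\mathcal L(f)-\mathcal L(0)\big).$$

*(b) Let $f$ be admissible, with $\mathcal E(f)>0$, $f(\cdot,1)\not\equiv0$, and $\mathbb E_{p_t}f(x,t)=0$ for all $t$. Consider the normalized model $p_t(1+\theta f)$, $|\theta|\le1/(2\|f\|_\infty)$, with true parameter $0$. The estimator from $N$ independent tuples has asymptotic variance $1/(N\mathcal E(f))$. This is at least $(\mathbb E_{p_1}|f|)^2/\mathcal E(f)$ times that of maximum likelihood on $N$ clean samples.*

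**Spatial and temporal differences.** If a design never changes $t$, then $f(x,t)=t$ gives $R=\infty$. If it never changes $x$, take $f=g(x)\min(1,t/\epsilon)$. Then $\limsup_{\epsilon\to0}\mathcal E(f)\le\mathbb E_\gamma g^2$, and truncations of $g=p_1/\gamma$ give $R\ge\int p_1^2/\gamma$. Thus $R$ detects both failure modes described in [1].

**Spatiotemporal differences.** The next bound applies to every design and is not tied to the linear interpolant.

**Theorem 2 (Information bound).** *Let $(p^\vartheta_t)$ be paths of positive densities with $p^\vartheta_0=\gamma$. Assume they are continuous in $(x,t)$ and locally bounded uniformly in $\vartheta$. Let $\vartheta$ be random, and let a $K$-way design be chosen as a function of an observation $W$. If $X\sim p_1^\vartheta$ is independent of $W$ given $\vartheta$, then*
$$\mathbb E R\ \ge\ \frac{4\,I(\vartheta;X\mid W)^2}{(\log K+3)^2}.$$

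The mutual information here is the Bayes Kullback–Leibler risk of estimating $p_1^\vartheta$ from $W$. Both results are proved in Appendix A.

## 4 Learning the energy with the best kernel

**Statistical guarantees.** Define
$$R^*(n,K)=\inf\ \sup_{p_1\in\mathcal P_D}\ \mathbb E R,$$
where the infimum is over all randomized procedures that map $n$ independent samples from $p_1$ to a $K$-way design. For $G\sim\mathcal N(0,1)$, put
$$\kappa(v)=\frac v4\,e^{-v/8}\,\mathbb E\frac{G^2}{\cosh(\sqrt v\,G/2)},\qquad \kappa=\max_{v>0}\kappa(v)=\kappa(v_*).\tag{3}$$
Quadrature gives $\kappa\approx0.266$ and $v_*\approx3.8$. The proofs use only the definition.

**Theorem 3 (Exact minimax amplification).** *Fix $\rho,\sigma>0$. Let $D\to\infty$ with $n\ge1$ and $(\log n)/D\to\nu\in[0,\infty]$.*

*(i) If $\nu<c_*$, then*
$$R^*(n,2)=(1+o(1))\,\frac{(C-\log n)^2}{\kappa}.$$

*(ii) If $\nu<c_*$, $K\to\infty$ and $\log K=o(D)$, then*
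$$R^*(n,K)=(4+o(1))\,\frac{(C-\log n)^2}{(\log K)^2}.$$

*(iii) If $\nu>c_*$, then $R^*(n,K)\to4$ for any sequence $K\ge2$.*

*For $\nu=0$, the upper bounds are attained without using the sample. The lower bounds in (i) and (ii) remain true if (2) is restricted to functions with $\mathbb E_{p_t}f(x,t)=0$ for all $t$.*

We prove the lower bounds in Appendix A and the upper bounds in Appendix B.

**Learned kernels.** The forward-reverse kernel of [1], with scores trained on $n$ samples and then frozen, is one of the procedures in the infimum. This holds for any architecture and training algorithm chosen without knowledge of $p_1$. By (i), such training cannot improve the leading worst-case term unless $n$ is exponential in $D$.

**Mode weights.** The hard direction raises the weights of some unseen modes and lowers those of others. By Proposition 1(b), it gives an exactly normalized model in which stNCE loses a factor of order $(C-\log n)^2$ to maximum likelihood. So spatiotemporal differences reduce the cost of multimodality to a polynomial on this class, but do not remove it.

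**More candidates.** In regime (ii), $K$ energy evaluations per tuple improve the amplification only by a factor of order $(\log K)^2$. Per evaluation, this is worse than binary classification.

## 5 Choices of perturbation kernels

We first standardize the interpolant. Let $\tau_t^2=(1-t)^2+t^2(\sigma^2+\rho^2)$. Replace $x$ by $x/\tau_t$, each centre $z$ by $z/\rho$, and $t$ by the increasing function $a=t\rho/\tau_t$. This homeomorphism preserves designs, log-density errors and $R$. Each mixture component becomes
$$p_a^z=\mathcal N(az,b^2I),\qquad b=\sqrt{1-a^2},\qquad\|z\|^2\le D,\qquad 0\le a\le a_*=\frac{\rho}{\sqrt{\rho^2+\sigma^2}}.$$
Write $C(a)=-D\log b$, so that $C(a_*)=C$. Below, $G$ and $\xi$ are standard Gaussian, scalar or vector according to context.

**Crank–Nicolson mixture kernel.** The optimal binary design mostly proposes
$$x'=\sqrt{1-h}\,x+\sqrt h\,G,\qquad h=\frac{v_*b^2}{a^2D},$$
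at a fixed level $a$, with $C(a)$ approximately uniform under the time prior. Small shares of temporal, white-noise and forward-reverse moves connect the levels. This is the preconditioned Crank–Nicolson proposal [16], used inside a mixture kernel as in [1]. The calculation of $v_*$ is in the spirit of optimal scaling [17].

**Star kernel.** For $a<a'$, let $Q$ be the $\gamma$-reversible kernel $x\mapsto qx+\sqrt{1-q^2}\,G$ with $q=a/a'$. Under the null law, a parent $x\sim\gamma$ at level $a$ has $K-1$ independent children drawn from $Q(x,\cdot)$ at level $a'$. The index $J$ selects the parent with probability $1/2$, and otherwise a uniform child. For $K=2$, this is an exact forward-reverse kernel for standard Gaussian data. Related stars are used in multiproposal MCMC [18, 19]. We take $C(a')-C(a)\approx\log K$, the usual threshold for importance sampling [20].

**Shortcut kernel.** When $C(a)$ is below $\log n$ by a linear margin, the sample suffices to estimate $p_a$ in total variation. Independent proposals from this estimate connect level $a$ directly to level $0$. This is the only use of the sample.

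## 6 Discussion

On $\mathcal P_D$, all three ways of improving stNCE can be measured in nats. The design must carry the known density at $t=0$ across $C$ nats. A sample of size $n$ removes $\log n$ of them, and one large comparison spans $\log K$. The amplification is quadratic in the number of comparisons that remain, because their errors accumulate while they share one training budget.

**Limitations and future directions.** Our results concern population losses and asymptotic variances, in the worst case over data and error directions. The hard mixture has more modes than the kernel's training sample has points. On structured data where scores generalize, the information term in Theorem 2 can be much smaller than $C$. Theorem 3 does not cover oracle scores or an added denoising loss. The shortcut kernel is not computationally efficient. We do not determine the exact constant for fixed $K\ge3$, or the behaviour at $\nu=c_*$.

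# Appendix

In standardized coordinates, write $\ell_z(x,a)=p^z_a(x)/\gamma(x)$ and $i_z=\log\ell_z$. The form (1) is denoted $\mathcal E_z$ for one component and $\mathcal E_\mu$ for a mixture. At $x=az+b\xi$,
$$i_z=C(a)+\tfrac{a^2}2\big(\|z\|^2-\|\xi\|^2\big)+ab\langle z,\xi\rangle\ \le\ C(a)+\tfrac12\|z\|^2.\tag{4}$$

## A Lower bounds

### A.1 Useful lemmas

**Lemma 4 (Basic properties).**

*(a) $\mathcal E$ is a nonnegative quadratic form, and $\mathcal E(\phi\circ f)\le\mathcal E(f)$ for $1$-Lipschitz $\phi$.*

*(b) $\mathcal E(f)$ is concave under mixing of data distributions and under mixing of designs.*

*(c) For a data point $u$ and its perturbation $u'$ in random order, with true stNCE logit $F(u,u')$,*
$$\mathcal E(f)=\tfrac12\mathbb E\big[\operatorname{sigmoid}(-F)\,(f(u')-f(u))^2\big].$$

*Proof.* Part (a) holds for every conditional variance. For (b), conditioning also on the mixture component can only decrease the expected conditional variance. For (c), let $p_A,p_B$ be the class densities with respect to a common measure, so that $F=\log(p_A/p_B)$. Both sides equal $\frac12\int\frac{p_Ap_B}{p_A+p_B}(f(u')-f(u))^2$. ∎

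**Lemma 5 (One comparison).** *Let $Y_1,\dots,Y_K$ be positive random variables with mean one, and let $\alpha$ be a fixed probability vector. Then*
$$\mathbb E\min_c\sum_k\alpha_kY_k(\log Y_k-c)^2\le\tfrac14(\log K+3)^2.$$

*Proof.* Discard indices with $\alpha_k=0$. Put $\Lambda=\log K$, $\bar Y=\sum_k\alpha_kY_k$ and $y_k=\log(Y_k/\bar Y)\le\log(1/\alpha_k)$. At $c=\log\bar Y+\Lambda/2$, the sum equals
$$\bar Y\Lambda^2/4+\sum_k\alpha_kY_k\,y_k(y_k-\Lambda).$$
Let $\beta=4/e^2+\Lambda/e$, which bounds $e^{-s}s(s+\Lambda)$ for $s\ge0$.

- A term with $0\le y_k\le\Lambda$ is nonpositive.
- A term with $y_k<0$ is at most $\alpha_k\bar Y\beta$, since $Y_k=\bar Ye^{y_k}$.
- If $y_k>\Lambda$, then $\alpha_k=e^{-s}/K$ for some $s>0$, and $y_k\le\Lambda+s$. The term is at most $Y_k\beta/K$.

The expectation is therefore at most $\Lambda^2/4+2\beta\le(\Lambda+3)^2/4$. ∎

**Lemma 6 (One binary Gaussian comparison).** *Uniformly over isotropic Gaussian densities $g_1,g_2$ on $\mathbb R^D$ and probability vectors $(\alpha_1,\alpha_2)$,*
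$$V:=\int\frac{\alpha_1g_1\,\alpha_2g_2}{\alpha_1g_1+\alpha_2g_2}\,\log^2\frac{g_2}{g_1}\ \le\ \kappa+o(1).$$

*Proof.* We may assume $\alpha_1\alpha_2>0$. Let $\delta=\log(g_2/g_1)$, $\zeta=\frac12\log(\alpha_2/\alpha_1)$ and $B=\int\sqrt{g_1g_2}$. With expectation under $\sqrt{g_1g_2}/B$,
$$V=B\,\mathbb E\,\Phi_\zeta(\delta),\qquad \Phi_\zeta(\delta)=\frac{\delta^2}{4\cosh\zeta\,\cosh(\delta/2+\zeta)}\le\frac{\delta^2}{2\cosh(\delta/2)}.$$
Suppose $V\ge\kappa+\epsilon$ along a sequence $D\to\infty$. Since $\Phi_\zeta$ is uniformly bounded, $B$ is bounded away from zero.

Write the precisions of $g_1,g_2$ as $P(1+\theta)$ and $P(1-\theta)$. Let $d$ be $\sqrt P$ times the mean of $g_2$ minus $\sqrt P$ times the mean of $g_1$. Completing squares gives
$$B=(1-\theta^2)^{D/4}e^{-(1-\theta^2)\|d\|^2/8},$$
$$\delta\overset{\rm law}=\theta(\|G\|^2-D)+(1-\theta^2)\langle d,G\rangle+D(\theta-\operatorname{artanh}\theta)-\tfrac14\theta(1-\theta^2)\|d\|^2 .$$
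Hence $\theta^2D$ and $\|d\|$ are bounded. Pass to a subsequence on which they converge and $\zeta$ converges in $[-\infty,\infty]$. Put $v=\lim(2\theta^2D+\|d\|^2)$. Then $B\to e^{-v/8}$. Rotating $d$ onto the first axis and applying the central limit theorem gives $\delta\Rightarrow\mathcal N(0,v)$.

If $|\zeta|\to\infty$, then $V\to0$. Otherwise, use the symmetry of the limit law and
$$\frac1{2\cosh\zeta}\Big(\frac1{\cosh(y+\zeta)}+\frac1{\cosh(y-\zeta)}\Big)=\frac{\cosh y}{\cosh^2y+\sinh^2\zeta}\le\frac1{\cosh y}.$$
This gives $\lim V\le\kappa(v)\le\kappa$. Both cases are contradictions. ∎

### A.2 Calibration and efficiency (Proposition 1)

Write $w=w^0$ and $f_k=f(u_k)$. The excess loss is $2\,\mathbb E\,\mathrm{KL}(w\|w^f)$, and
$$2\,\mathrm{KL}(w\|w^f)=2\min_c\sum_kw_k\big(e^{f_k-c}-1-(f_k-c)\big)\ge\min_c\sum_kw_k\,\omega(|f_k-c|)^2 .$$
The function $\omega$ is increasing. It is subadditive because $\omega(y)^2/y^2=2\int_0^1(1-s)e^{-sy}ds$ is decreasing. Thus $\omega(|f_k-c|)\ge|\omega(|f_k|)-\omega(|c|)|$, and the excess loss is at least $\mathcal E(\min\{\omega(|f|),M\})$ for every $M>0$. Apply (2) and let $M\to\infty$. The constant cannot be reduced, since $\mathcal L(\epsilon f)-\mathcal L(0)=\epsilon^2\mathcal E(f)+O(\epsilon^3)$ for bounded $f$.

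In (b), the classification log-likelihood is, up to a term free of $\theta$,
$$\log(1+\theta f_J)-\log\Big(1+\theta\sum_kw_kf_k\Big).$$
Its derivatives in $\theta$ are bounded, and $\mathcal E(f)>0$ identifies the true parameter. Its score at $0$ has variance $\mathcal E(f)$. Maximum likelihood is therefore asymptotically normal with inverse Fisher information as variance [21, Chapter 5]. A clean sample has Fisher information $\mathbb E_{p_1}f^2\ge(\mathbb E_{p_1}|f|)^2$. ∎

### A.3 Information bound (Theorem 2)

Condition on $W$. Put $\bar\ell=\mathbb E[\ell_\vartheta\mid W]$ and $f_\vartheta=\log(\ell_\vartheta/\bar\ell)$. This function is continuous and vanishes at $t=0$.

For each tuple, apply Lemma 5 with $Y_k=\ell_\vartheta(u_k)/\bar\ell(u_k)$ and weights proportional to $\alpha_k\bar\ell(u_k)$. Integrate against the probability measure $\sum_k\alpha_k\bar\ell(u_k)\,d\Pi$. This gives $\mathbb E\,\mathcal E(f_\vartheta)\le(\log K+3)^2/4$. By Lemma 4(a), the bound also holds after clipping $f_\vartheta$ to $[-M,M]$.

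For any random admissible $f$, Cauchy–Schwarz gives
$$\mathbb ER\ge\frac{\big(\mathbb E\,\mathbb E_{p_1}|f|\big)^2}{\mathbb E\,\mathcal E(f)}.\tag{5}$$
Let $M\to\infty$ and use $\mathbb E|f_\vartheta(X,1)|\ge I(\vartheta;X\mid W)$. ∎

### A.4 Hard mixtures (lower bounds in Theorem 3)

The function $f(x,t)=t$ has $\mathcal E(f)\le1/4$. Hence every design has $R\ge4$, which is the lower bound in (iii).

For (i) put $\bar\kappa=\kappa$, and for (ii) put $\bar\kappa=(\log K+3)^2/4$.

**The prior.** Standardize as in Section 5, but with a fixed $\rho'<\rho$ in place of $\rho$. In this subsection, $C$ and $a_*$ refer to $\rho'$, which is close enough to $\rho$ that $C/D>\nu$. The permitted centres now satisfy $\|z\|^2\le(\rho/\rho')^2D$. Let $\pi$ be $\gamma$ conditioned on this ball. Then $\pi\le(1+o(1))\gamma$ and $\mathbb E_\pi\|z\|^2=D-o(D)$.

For fixed $u=(x,a)$, the function $z\mapsto\gamma(z)\ell_z(u)$ is the density of $\mathcal N(ax,b^2I)$. Apply Lemma 6 or Lemma 5 to each tuple in (1). Uniformly over designs chosen independently of $z$,
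$$\mathbb E_{z\sim\pi}\,\mathcal E_z(i_z)\le(1+o(1))\bar\kappa.\tag{6}$$

**The mixture and the error.** Set $M=nD^3$ and $T=\log(MKD)=\log n+o(D)$. Draw $z_1,\dots,z_M$ independently from $\pi$, and let $\mu$ be uniform on them.

Condition on the sample, its component labels, the centres with these labels, and the procedure's randomness. The design is now fixed. At least $M-n$ centres are unseen, and they are still independent with law $\pi$. With independent uniform signs $\epsilon_j$, define
$$\phi_j=(i_{z_j}-T)_+,\qquad f=\sum_{j\text{ unseen}}\epsilon_j\phi_j .$$
By (4), $0\le\phi_j\le O(D)$, and $f$ is admissible. Since $y_+^2\le e^y$, every fixed $u$ satisfies, for large $D$,
$$\mathbb E_{z_j}\phi_j(u)^2\le2e^{-T}.\tag{7}$$

**The information is small.** Split $\ell_\mu=\ell_{z_j}/M+\ell_{-j}$, where $\ell_{-j}$ does not depend on $z_j$. In (1), use the value of $c$ that is optimal for $\mathcal E_{z_j}(\phi_j)$. It lies in $[0,\max_l\phi_j(u_l)]$, so
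$$\mathcal E_\mu(\phi_j)\le\frac1M\mathcal E_{z_j}(\phi_j)+\int\sum_k\alpha_k\ell_{-j}(u_k)\sum_l\phi_j(u_l)^2\,d\Pi .$$
The measure $\sum_k\alpha_k\ell_{-j}(u_k)\,d\Pi$ has mass at most one. Average over $z_j$, using Lemma 4(a), (6) and (7). The signs remove all cross terms, and therefore
$$\mathbb E\,\mathcal E_\mu(f)\le(1+o(1))\bar\kappa+2MKe^{-T}=(1+o(1))\bar\kappa.$$

**The error is large.** Jensen's inequality gives $\mathbb E_\epsilon|f(u)|\ge\phi_j(u)\ge i_{z_j}(u)-T$ for each unseen $j$. Integrate this under component $j$ and use (4):
$$\mathbb E\,\mathbb E_{p_{a_*}}|f|\ge(1-n/M)(C-T-o(D))=C-\log n-o(D).$$

**Normalization.** Let $\bar f(a)=\mathbb E_{p_a}f(x,a)$, which is continuous and vanishes at $0$. The same splitting and (7) give, for every $a$,
$$\mathbb E\bar f(a)^2=\sum_{j\text{ unseen}}\mathbb E\big(\mathbb E_{p_a}\phi_j\big)^2\le O(D^2/M)+4Me^{-T}=O(1/D).$$
Taking $c=0$ in (1) yields $\mathbb E\,\mathcal E_\mu(\bar f)=O(1/D)$. Both estimates above therefore hold for $f-\bar f$, which has mean zero at every level.

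By (5), the average of $R$ is at least $(1-o(1))(C-\log n)^2/\bar\kappa$. The supremum over $\mu$ is at least this average. Letting $\rho'\uparrow\rho$ completes the proof. ∎

## B Upper bounds

We return to standardization with $\rho$. All estimates are uniform over $\|z\|^2\le D$.

### B.1 Combining designs

By Lemma 4(a), it suffices to consider admissible $f\ge0$. Put $A(a)=\mathbb E_{p_a}f(x,a)$, so that $A(0)=0$.

Say that $[a,a']$ can be *crossed with length $L$* if there are finitely many designs $e$, computed from the sample, and constants $L_e>0$ with sum $L$, such that the following holds. For every $\mu$ there are random $r_e\ge0$ with $\mathbb Er_e\le L_e^2$ and
$$A(a')-A(a)\le\sum_e\sqrt{r_e\,\mathcal E^e_\mu(f)}\qquad\text{for all admissible }f\ge0.\tag{8}$$
Lengths of adjacent intervals add. Binary designs count as $K$-way designs, by padding with points that are never selected.

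**Lemma 7 (Series law).** *If $[0,a_*]$ can be crossed with length $L$, then $R^*\le L^2$. For fixed designs and $r_e=L_e^2$, it suffices to verify (8) when $\mu$ is a point mass.*

*Proof.* Choose design $e$ with probability $L_e/L$. By Cauchy–Schwarz and Lemma 4(b),
$$A(a_*)^2\le\Big(L\sum_e\frac{r_e}{L_e}\Big)\sum_e\frac{L_e}L\,\mathcal E^e_\mu(f)\le\Big(L\sum_e\frac{r_e}{L_e}\Big)\mathcal E_\mu(f).$$
The prefactor has mean at most $L^2$. The second claim follows from $\int\sqrt{\mathcal E_z^e}\,d\mu\le\sqrt{\mathcal E^e_\mu}$. ∎

This reduction to single components plays the role of the Markov chain decomposition in [9].

### B.2 Star kernel

Fix $a<a'$ and let $\Delta=C(a')-C(a)$. Let $\mathbb E_z$ refer to the pair $x'\sim p^z_{a'}$, $x\sim Q(x',\cdot)$. Then $x\sim p_a^z$. By reversibility, the law of $x'$ given $x$ has density
$$\eta=\ell_z(x',a')/\ell_z(x,a)$$
with respect to $Q(x,\cdot)$.

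We use the following Gaussian integral, valid for $\lambda<1$ and $1+\theta\lambda>0$:
$$\int\frac{\mathcal N(d,(1-\lambda)I)^{1+\theta}}{\gamma^\theta}=(1-\lambda)^{-\theta D/2}(1+\theta\lambda)^{-D/2}\exp\frac{\theta(1+\theta)\|d\|^2}{2(1+\theta\lambda)}.\tag{9}$$

**Lemma 8 (Moments).** *If $\Delta=o(D)$ and $0<\theta\le2$, then*
$$\log\mathbb E_z\eta^\theta\le\big(\theta(1+\theta)+O(\Delta/D)\big)\Delta.$$

*Proof.* Write $x=az+b\xi$. Given $x$, Gaussian conditioning shows that $(x'-qx)/\sqrt{1-q^2}$ has law $\mathcal N(d,(1-\lambda)I)$, where
$$\lambda=1-e^{-2\Delta/D}\le2\Delta/D,\qquad d=\sqrt\lambda\,(bz-a\xi).$$
Under $Q(x,\cdot)$ the same variable is standard Gaussian, so $\mathbb E_z[\eta^\theta\mid x]$ equals (9). The first two factors together have logarithm $O(D\lambda^2)$. For the third, use
$$\mathbb Ee^{s\|bz-a\xi\|^2}=(1-2sa^2)^{-D/2}e^{sb^2\|z\|^2/(1-2sa^2)}\le e^{sD/(1-2s)}$$
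with $s=\theta(1+\theta)\lambda/2$. ∎

**Lemma 9 (One star).** *Let $K'=K-1$. For any function $\chi(x,x')\in[0,1]$,*
$$\mathbb E_z\big[\chi\,|f(x',a')-f(x,a)|\big]\le\sqrt{r\,\mathcal E_z^{\rm star}(f)},\qquad r=4\,\mathbb E_z\chi^2+\frac2{K'}\mathbb E_z[\eta\chi^2].$$
*If $\chi\in[0,1]$ is any random variable coupled to the pair, with mean at most $\epsilon$, the inequality holds with*
$$r=4\epsilon+\frac2{K'}\sqrt{\epsilon\,\mathbb E_z\eta^2}.\tag{10}$$

*Proof.* Draw the parent from $p_a^z$ and the children independently from $Q(x,\cdot)$. Index the parent by $0$, and write $\langle\cdot\rangle$ for the average over children. With the optimal $c$ for each tuple,
$$\mathcal E_z^{\rm star}(f)=\tfrac12\mathbb E\big[(f_0-c)^2+\langle\eta_k(f_k-c)^2\rangle\big].$$
The left side of the claim equals
$$\mathbb E\langle\eta_k\chi_k|f_k-f_0|\rangle\le\mathbb E\big[\langle\eta_k\chi_k|f_k-c|\rangle+\langle\eta_k\chi_k\rangle|f_0-c|\big].$$
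Cauchy–Schwarz gives the claimed form with coefficient $2\mathbb E\langle\eta_k\chi_k^2\rangle+2\mathbb E[\langle\eta_k\chi_k\rangle^2]$. The first expectation is $\mathbb E_z\chi^2$. By conditional independence and Jensen's inequality, the second is at most $\mathbb E_z\chi^2+\mathbb E_z[\eta\chi^2]/K'$.

For (10), replace $\chi$ by its conditional expectation given the pair. Then use Cauchy–Schwarz and $\chi^4\le\chi^2\le\chi$. ∎

**Binary steps.** Take $K=2$, $\chi=1$ and $\Delta\le1$. Lemmas 8 and 9 show that any interval $[a,a']$ can be crossed with length
$$O\big(1+C(a')-C(a)\big),\tag{11}$$
with an absolute constant for large $D$.

**Large stars.** Let $K\to\infty$ with $\log K=o(D)$. Fix $\epsilon\in(0,1)$ and suppose $\Delta\le(1-\epsilon)\log K'$. Markov's inequality and Lemma 8 with $\theta=\epsilon/4$ give
$$\mathbb P_z\big(\eta>K'^{\,1-\epsilon/2}\big)\le K'^{-\epsilon^2/16+o(1)}=o(1).$$
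With $\chi$ the indicator of the complementary event, Lemma 9 gives $r\le4+2K'^{-\epsilon/2}$.

To handle the exceptional event, split the step into four steps of size $\Delta/4$. Realize $(x',x)$ as the endpoints of the noising chain through these levels, and apply the triangle inequality. Each substep has $\mathbb E_z\eta^2\le K'^{\,3/2+o(1)}$. By (10), each of the four smaller stars has $r=o(1)$.

One step can thus be crossed with length $2+o(1)$. For fixed $a<a_*$, the interval $[a,a_*]$ can be crossed with length
$$(2+o(1))\,\frac{C-C(a)}{(1-\epsilon)\log K}.\tag{12}$$

### B.3 Shortcut kernel

**Lemma 10.** *Fix $a\in(0,a_*]$ and $\epsilon>0$. If $n\ge e^{C(a)+3\epsilon D}$, then $[0,a]$ can be crossed with length $2+o(1)$ by binary designs.*

*Proof.* **Estimating $p_a$.** We use the soft-covering argument of [22]. Put $T=C(a)+\epsilon D$ and $M=\lceil e^{T+\epsilon D}\rceil$. By (4) and Gaussian and chi-square tail bounds, $p_a^z(i_z>T)\le e^{-\Omega(D)}$.

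Draw $M$ centres from $\mu$, and split each $\ell_z$ according to whether it exceeds $e^T$. At each $x$, the average of the truncated parts has variance at most $e^T\ell_\mu/M$. Hence
$$\mathbb E\Big\|\frac1M\sum_jp_a^{z_j}-p_a\Big\|_1\le\sqrt{e^T/M}+2\sup_zp_a^z(i_z>T)=e^{-\Omega(D)}.$$
Round the centres to an $e^{-D}$-net of the ball. We obtain a finite class $\mathcal F$, independent of $\mu$, with $\log|\mathcal F|=O(D^2M)$, that approximates every $p_a$ within $e^{-\Omega(D)}$ in $L^1$.

Adding noise turns the sample into $n$ independent draws from $p_a$. The minimum distance estimator over a finite class satisfies [23, Chapter 6]
$$\mathbb E\|\hat p-p_a\|_1\le3\min_{g\in\mathcal F}\|g-p_a\|_1+4\sqrt{\log(2|\mathcal F|^2)/(2n)}.$$
The right side is $e^{-\Omega(D)}$.

**Using the estimate.** Give levels $0$ and $a$ equal prior mass. From level $0$, propose an independent draw from $\hat p$ at level $a$. From level $a$, propose an independent draw from $\gamma$ at level $0$. Since $f(\cdot,0)=0$,
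$$\mathcal E_\mu(f)=\frac12\int\frac{\hat p\,p_a}{\hat p+p_a}f(\cdot,a)^2\ge\frac14\Big(\int\min(\hat p,p_a)f(\cdot,a)\Big)^2 .$$
This controls the common mass with length $2$.

The rest of $A(a)$ is $\mathbb E_{p_a}[\chi f]$, where $\chi=(1-\hat p/p_a)_+$ has mean $\hat\epsilon=\frac12\|\hat p-p_a\|_1$. Telescope $f$ along a noising chain from $a$ to $0$ with $O(D)$ steps of size $\Delta\le1$. For each centre $z$, (10) with $K'=1$ gives $r=O(\sqrt{\mathbb E_{p_a^z}\chi})$ at each step. Integrating over $\mu$, using Cauchy–Schwarz, Jensen's inequality and Lemma 4(b), gives $r=O(\sqrt{\hat\epsilon})$. Its expectation is $e^{-\Omega(D)}$, so these steps have total length $o(1)$. ∎

### B.4 Crank–Nicolson mixture kernel

Fix $a_1\in(0,a_*)$. Constants below may depend on $a_1,a_*$ and are uniform over $a\in[a_1,a_*]$. We drop $z$ from the notation. We write $O_*(s)$ for a function of $x=az+b\xi$ whose $L^p$ norm is $O(s)$ for each fixed $p<\infty$. Differentiation gives
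$$\nabla i=\frac ab(bz-a\xi),\qquad\nabla^2i=-\frac{a^2}{b^2}I,\qquad S_a:=\partial_a\log p_a=\frac a{b^2}(D-\|\xi\|^2)+\frac{\langle z,\xi\rangle}b .$$
In particular, $S_a=O_*(\sqrt D)$ and
$$\operatorname{tr}\nabla^2i+\|\nabla i\|^2-\langle x,\nabla i\rangle=-aS_a.\tag{13}$$

The next lemma shows that the function $i$, which gave the lower bound, also certifies the upper bound.

**Lemma 11.** *For the Crank–Nicolson design at level $a$ and every bounded $g$,*
$$|\mathbb E_{p_a}[gS_a]|\le(1+o(1))\frac{C'(a)}{\sqrt\kappa}\sqrt{\mathcal E^{\rm CN}(g)}+O(1)\sqrt{\operatorname{Var}_{p_a}g}.$$

*Proof.* Let $\delta=i(x')-i(x)$, $\psi(y)=y\operatorname{sigmoid}(y)$ and $\Psi(x)=\mathbb E[\psi(\delta)\mid x]$. The proposal is $\gamma$-reversible, so the true logit is $-\delta$. The law of $(x,x')$ weighted by $\operatorname{sigmoid}(\delta)$ is symmetric. Lemma 4(c) therefore gives, for the associated bilinear form,
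$$\mathcal E^{\rm CN}(g,i)=-\mathbb E[g\Psi],\qquad\mathcal E^{\rm CN}(i)=\tfrac12\mathbb E[\delta^2\operatorname{sigmoid}(\delta)].\tag{14}$$

**Expanding the increment.** Put $s=1-\sqrt{1-h}=h/2+O(D^{-2})$. Since $i$ is quadratic,
$$\delta=m+\langle B,G\rangle-\frac{v_*}{2D}(\|G\|^2-D),$$
where
$$m=-s\langle x,\nabla i\rangle-\frac{a^2s^2}{2b^2}\|x\|^2-\frac{v_*}2,\qquad B=\sqrt h\Big(\nabla i+\frac{a^2s}{b^2}x\Big).$$
Note that $-v_*=h\operatorname{tr}\nabla^2i$. By (13),
$$e:=m+\tfrac12\|B\|^2=-\tfrac12haS_a+O_*(D^{-1}),\qquad\|B\|^2=\bar v+O_*(D^{-1/2}),\tag{15}$$
where $\bar v=v_*(a^2+b^2\|z\|^2/D)\in[a_1^2v_*,v_*]$. In particular, $e=O_*(D^{-1/2})$.

Let $H(m,v)=\mathbb E\psi(Y)$ for $Y\sim\mathcal N(m,v)$. The first three derivatives of $\psi$ are bounded. Expand $\psi(\delta)$ in the term $\frac{v_*}{2D}(\|G\|^2-D)$. The second-order remainder has conditional mean $O(1/D)$. In the first-order term only the coordinate of $G$ along $B$ contributes, so that term is also $O(1/D)$. Thus
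$$\Psi=H(m,\|B\|^2)+O(1/D).$$

**The Gaussian limit.** The density of $\mathcal N(-v/2,v)$ relative to $\mathcal N(0,v)$ is $e^{-v/8-y/2}$. Also $e^{-y/2}\operatorname{sigmoid}(y)=1/(2\cosh(y/2))$. For $Y\sim\mathcal N(-v/2,v)$, it follows that
$$H(-v/2,v)=0,\qquad\mathbb E[Y^2\operatorname{sigmoid}(Y)]=2\kappa(v),\qquad\partial_mH(-v/2,v)=\frac{\mathbb E[\psi(Y)(Y+v/2)]}{v}=\frac{2\kappa(v)}v .$$
The derivatives $\partial_m^2H$ and $\partial_v\partial_mH$ are bounded. Expanding in $e$ and using (15), we obtain
$$\Psi=-\frac{ha\,\kappa(\bar v)}{\bar v}S_a+O_*(D^{-1}).\tag{16}$$
Moreover, $\delta$ is within $O(D^{-1/2})$ in $L^2$ of an $\mathcal N(-\bar v/2,\bar v)$ variable. Hence $\mathcal E^{\rm CN}(i)=\kappa(\bar v)+o(1)$.

**Combining the terms.** We may centre $g$. By (14), (16) and Cauchy–Schwarz for $\mathcal E^{\rm CN}$,
$$|\mathbb E[gS_a]|\le(1+o(1))\frac{\bar v}{ha\sqrt{\kappa(\bar v)}}\sqrt{\mathcal E^{\rm CN}(g)}+O(1)\sqrt{\operatorname{Var}g}.$$
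By (3), $v^2/\kappa(v)=4ve^{v/8}/\mathbb E[G^2/\cosh(\sqrt vG/2)]$ is increasing. We may therefore replace $\bar v$ by $v_*$. Finally, $v_*/(ha)=aD/b^2=C'(a)$. ∎

**Lemma 12.** *The interval $[a_1,a_*]$ can be crossed by binary designs with length $(1+o(1))(C-C(a_1))/\sqrt\kappa$.*

*Proof.* By Lemma 7, consider a single centre. Divide the interval into $\lceil D^{3/4}\rceil$ equal steps of width $\tau$. For one step $a'=a+\tau$, put $g=f(\cdot,a')$. Then
$$A(a')-A(a)=\int(p_{a'}-p_a)\,g+\int p_a\,\big(g-f(\cdot,a)\big).\tag{17}$$
For $s\in[a,a']$, apply (9) after an affine change of variables, with $\lambda=O(\tau)$ and $\|d\|^2=O(\tau^2D)$. This gives
$$\int p_s^2/p_{a'}=O(1),\qquad\int p_s^3/p_{a'}^2=O(1).\tag{18}$$

**The temporal term.** Use the design that gives $a,a'$ equal prior mass and exchanges them at fixed $x$. It has
$$\mathcal E^{\rm time}(f)=\frac12\int\frac{p_ap_{a'}}{p_a+p_{a'}}\big(g-f(\cdot,a)\big)^2.$$
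By Cauchy–Schwarz and (18), the second term of (17) is at most $O(1)\sqrt{\mathcal E^{\rm time}(f)}$.

**The spatial term.** Taylor's formula gives
$$p_{a'}-p_a=\tau S_{a'}p_{a'}-\int_a^{a'}(s-a)\,(S_s^2+\partial_sS_s)\,p_s\,ds .$$
We have $S_s^2+\partial_sS_s=O_*(D)$ under $p_s$. By Cauchy–Schwarz and (18), $\partial_s^2p_s/p_{a'}$ has norm $O(D)$ in $L^2(p_{a'})$. It also has mean zero. The integral remainder therefore contributes $O(\tau^2D)\sqrt{\operatorname{Var}_{p_{a'}}g}$. Together with Lemma 11,
$$\int(p_{a'}-p_a)\,g\le(1+o(1))\frac{\tau C'(a')}{\sqrt\kappa}\sqrt{\mathcal E^{\rm CN}(g)}+O(D^{-1/2})\sqrt{\operatorname{Var}_{p_{a'}}g}.$$

To control the variance, use the white-noise design $x'=x+b'G/\sqrt D$ at level $a'$, where $b'^2=1-a'^2$. By [24, Theorem 1], random-walk Metropolis with these increments and a Gaussian target of covariance $b'^2I$ has spectral gap at least $c/D$, for an absolute $c>0$. Since $\operatorname{sigmoid}(y)\ge\frac12\min(1,e^y)$, Lemma 4(c) gives
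$$\operatorname{Var}_{p_{a'}}g\le(2D/c)\,\mathcal E^{\rm white}(g).$$

One step thus has length $(1+o(1))\tau C'(a')/\sqrt\kappa+O(1)$. The first terms form a Riemann sum for $(C-C(a_1))/\sqrt\kappa$. The others total $O(D^{3/4})=o(D)$. ∎

### B.5 Completing the upper bounds (Theorem 3)

If $\nu>c_*$, apply Lemma 10 with $a=a_*$ and small $\epsilon$. Lemma 7 gives $R^*\le4+o(1)$, proving (iii).

Suppose $\nu<c_*$, and fix a small $\epsilon>0$. Define $a_0$ by $C(a_0)=(\nu-4\epsilon)_+D$. If $a_0>0$, Lemma 10 crosses $[0,a_0]$ with length $2+o(1)$. If $a_0=0$, the sample is not used.

For (ii), cross $[a_0,a_*]$ using (12). Since $D/\log K\to\infty$, the total length is
$$(2+O(\epsilon)+o(1))\,\frac{C-\log n}{\log K}.$$

For (i), define $a_1$ by $C(a_1)=C(a_0)+\epsilon D$. It is positive and independent of $D$. Cross $[a_0,a_1]$ using (11), with length $O(\epsilon D)$. Cross $[a_1,a_*]$ using Lemma 12. The total length is
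$$(1+O(\epsilon)+o(1))\,\frac{C-\log n}{\sqrt\kappa}.$$

In both cases, apply Lemma 7, let $D\to\infty$, and then let $\epsilon\downarrow0$. The resulting bounds match those of Appendix A.4. ∎
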